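# When the Generalized Slater Condition Suffices: Saddle Points and Error Bounds for Vector Quasi-Equilibrium Problems with Affine and Box Constraints in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector quasi-equilibrium problems whose feasible set is cut out of a box in $L^p$, $1<p<\infty$, by a bounded linear operator $A$ with values in an arbitrary Banach space. We determine the operators for which a feasible point in the quasi relative interior of the box is a constraint qualification. For continuous concave criteria and solid or finite dimensional ordering cones, saddle points exist for all boxes if and only if the range of $A^*$, restricted to any measurable set, contains its almost everywhere limits in $L^q$. A Hoffman type error bound for the feasible set holds for all nondegenerate boxes if and only if the open mapping constant of $A$ stays bounded when sets of variables of small measure are deleted. For upper semicontinuous concave objectives defined only on a nondegenerate box, and $p\neq2$, multipliers always exist if and only if the range of $A$ is closed and has no quotient isomorphic to $\ell^p$. Applications are given to gap functions and, for linear criteria, to the ordering cone $L^p_+$.

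**Keywords:** Quasi relative interior, Constraint qualifications, Infinite dimensional image, Error bounds, Quasi-equilibrium problems

**AMS subject classification:** 90C46, 90C48, 90C29, 46E30

## 1 Introduction

Lagrangian conditions for a vector quasi-equilibrium problem (for short, VQEP) come from a separation in the image space. When this space is finite dimensional, Li and Mastroeni [1, Theorem 3.3] obtain a saddle point under a generalized Slater condition, stated in terms of the quasi relative interior. For an infinite dimensional image and cones without interior points, they assume that the origin is not a quasi interior point of a cone generated by the image. This amounts to assuming the separation. They propose as further research the study of saddle points, gap functions and error bounds when the image is infinite dimensional and the cones may have empty quasi interior.

The underlying question goes back to Borwein and Lewis [2], who showed that a feasible point in the quasi relative interior yields multipliers for *finitely many* linear constraints. Wachsmuth [3] gave a detailed analysis of this case for pointwise bounds in Lebesgue spaces. With infinitely many constraints the conclusion may fail [4]. The general results therefore add a hypothesis that involves the objective and the optimal value, such as Assumption S of [5] or the conditions in [6, 7]; see [8] for a critical account. For particular operators one can use stronger feasibility assumptions, as in capacity constrained transport [9].

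Our purpose is to find exactly the operators for which no additional hypothesis is needed. We work with constraints
$$l\le y\le u,\qquad Ay=b,\qquad y\in L^p,\quad 1<p<\infty,$$
where $A$ is any bounded linear operator into a Banach space. The Slater condition asks for a feasible point that lies strictly between the bounds wherever they differ. We prove three characterizations, each depending on $A$ alone.

1. The Slater condition yields multipliers for all boxes and all continuous concave objectives iff every restriction of the range of $A^*$ to a measurable set is closed in $L^q$ under almost everywhere convergence (Theorems 3.1 and 3.2).
2. For boxes with $l<u$, it yields multipliers for all upper semicontinuous concave objectives defined on the box iff the range of $A^*$ is closed in measure among all measurable functions. For $p\ne2$ this means that the range of $A$ is closed and has no quotient isomorphic to $\ell^p$ (Theorem 3.3).
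3. For boxes with $l<u$, it always yields an error bound for the feasible set iff the open mapping constant of $A$ stays bounded when small sets of variables are deleted (Theorem 4.1).

Closedness under pointwise convergence is familiar from the existence theory of Schrödinger potentials [10, 11]. There the multipliers are merely measurable, whereas ours must be continuous functionals. The main step of the paper bridges this gap. We show by a Baire category argument that, under the condition in the first item, a measurable multiplier whose residual has minimal support is automatically continuous. The third item extends Hoffman's bound [12], and it does not need the interiority condition of Robinson [13]. Its proof uses an infinite dimensional form of the lifting estimates of linear programming [14, 15].

Section 2 contains the setting and three lemmas. Saddle points are studied in Section 3. Section 4 deals with error bounds, a theorem of the alternative and gap functions, and gives classes of operators to which the results apply.

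## 2 Preliminary Results

Let $(\Omega,\Sigma,\mu)$ be a probability space, $1<p<\infty$, $1/p+1/q=1$ and $U:=L^p(\mu)$. A change of density reduces any $\sigma$-finite measure to this case, so $\ell^p$ is included. Sets are measurable, and relations between sets or functions hold up to null sets. We write $L^p(F)$ for the functions vanishing outside $F$, and $L^0$ for the finite measurable functions with the topology of convergence in measure.

Let $Z$ be a Banach space and $A:U\to Z$ a bounded linear operator. Set
$$V:=\ker A,\quad V_F:=V\cap L^p(F),\quad M:=A^*(Z^*),\quad M_F:=M\cap L^q(F),\quad M|_F:=\{1_Fm:\ m\in M\}.$$
The closure of $M$ in $L^0$ is denoted by $\overline M$. If $M$ is norm closed, then it is the annihilator of $V$.

The normal cone to a convex set $X$ at $z$ is $N_X(z)$. By definition, $z\in\operatorname{qri}X$ if $N_X(z)$ is a subspace, and $z\in\operatorname{qi}X$ if $N_X(z)=\{0\}$ [2].

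A *box* is a nonempty set $X=[l,u]:=\{y\in U:\ l\le y\le u\}$, where $l,u$ are measurable and may take infinite values. Its *carrier* is $F_X:=\{l<u\}$. The cone $N_X(z)$ consists of the $r\in L^q$ such that
$$r\le0\ \text{ on }\{z<u\},\qquad r\ge0\ \text{ on }\{z>l\}.\tag{1}$$
Hence $\operatorname{qri}X$ is the nonempty set of those $y\in X$ with $l<y<u$ on $F_X$. We put $X_b:=\{y\in X:\ Ay=b\}$. A *multiplier for $c\in L^q$ at $z\in X$* is a $\lambda\in Z^*$ with $c-A^*\lambda\in N_X(z)$.

In the proofs we may assume that $F_X=\Omega$. Indeed, the case $\mu(F_X)=0$ is trivial. Otherwise we translate $X$, restrict $A$ to $L^p(F_X)$ and normalize the measure, which replaces $M$ by $M|_{F_X}$.

When $F_X=\Omega$, each $y^0\in\operatorname{qri}X$ has a *margin* $w:=\min\{y^0-l,\,u-y^0,\,1\}>0$. Every $r\in L^0$ that satisfies (1) at $z\in X$ then satisfies
$$r\,(z-y^0)\ge w|r|.\tag{2}$$

We now introduce the problem. Let $X$ be a box, $Y$ a Banach space, and $C(x)\neq\{0\}$, $x\in X$, closed convex pointed cones in $Y$. Let $b:X\to Z$, and let $f:X\times X\to Y$ satisfy $f(x,x)=0$. Set
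$$g(x,y):=b(x)-Ay,\qquad K(x):=\{y\in X:\ g(x,y)=0\}.$$
The constraint cone is $\{0\}$, whose quasi interior is empty when $Z\ne\{0\}$. Inequalities with values in an $L^p$ space are included by means of slack variables.

Following [1], $x\in K(x)$ solves VQEP if $f(x,y)\notin C(x)\setminus\{0\}$ for all $y\in K(x)$. Replacing $C(x)\setminus\{0\}$ by $\operatorname{ri}C(x)$, $\operatorname{int}C(x)$ or $\operatorname{qi}C(x)$ gives r-weak, weak and q-weak VQEP, respectively. The Lagrangian is
$$\mathcal L_x(y,\theta,\lambda):=-[\langle\theta,f(x,y)\rangle+\langle\lambda,g(x,y)\rangle].$$
For $x\in K(x)$, the triple $(x,\theta,\lambda)$ is a saddle point of $\mathcal L_x$ on $X\times C(x)^*\times Z^*$ exactly when
$$\langle\theta,f(x,y)\rangle+\langle\lambda,b(x)-Ay\rangle\le0,\qquad\forall y\in X.\tag{3}$$

There are two forms of the generalized Slater condition for a right-hand side $b$:
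$$b\in A(\operatorname{qri}X),\tag{4}$$
$$b\in\operatorname{qri}A(X).\tag{5}$$
Condition (4) is the one in [2, 3], and (5) is the one in [1]. The first implies the second, and they coincide when $Z$ is finite dimensional. Theorem 4.2 will extend this equivalence.

**Lemma 2.1** ([16]) *A bounded sequence in $L^1$ of a finite measure has a subsequence whose Cesàro means converge almost everywhere to an integrable function.*

The next lemma is a standard sequential multiplier rule (compare [17]).

**Lemma 2.2** *Let $x\in X_b$ and $c\in N_{X_b}(x)$. There are $z_n\in X$, $c_n\in L^q$ and $\lambda_n\in Z^*$ such that $z_n\to x$ and $c_n\to c$ in norm, and*
$$r_n:=c_n-A^*\lambda_n\in N_X(z_n),\qquad\langle\lambda_n,Az_n-b\rangle\ge0.$$

*Proof* Let $z_n$ minimize $\|z-x\|^2-\langle c,z-x\rangle+n\|Az-b\|$ over $X$. The minimum is at most $0$. Hence $(z_n)$ is bounded, $Az_n\to b$, and $\|z_n-x\|^2\le\langle c,z_n-x\rangle$. All weak cluster points of $(z_n)$ lie in $X_b$, so $\limsup\langle c,z_n-x\rangle\le0$ and $z_n\to x$.

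The subdifferential sum rule gives $c_n-A^*\lambda_n\in N_X(z_n)$, with $\|c_n-c\|\le2\|z_n-x\|$ and $\langle\lambda_n,Az_n-b\rangle=n\|Az_n-b\|$. $\square$

We shall use the following fact without further comment. If $z_n\to x$ in norm and $r_n\in N_X(z_n)$ is bounded, then every weak cluster point of $(r_n)$ lies in $N_X(x)$.

**Definition 2.1** *A set $S$ is $k$-removable if, for every $m\in M$, there is $m'\in M$ with $m'=m$ outside $S$ and $\|m'\|\le k\|1_{\Omega\setminus S}\,m\|$.*

**Lemma 2.3** *Let $M$ be norm closed, $G\in\Sigma$ and $k,\varepsilon>0$. Assume that every $G'\subseteq G$ with $\mu(G\setminus G')<\varepsilon$ is $k$-removable. Then:*

(i) *if $G_i\uparrow G$, then $\bigcup_iM_{G_i}$ is dense in $M_G$;*

(ii) *if $s\in L^q(G)$ and $s>0$ on $G$, then $\{h\in M:\ |h|\le s\}$ spans a dense subspace of $M_G$.*

*Proof* (i) Let $h\in M_G$. For large $i$ there is $h_i\in M$ with $h_i=h$ outside $G_i$ and $\|h_i\|\le k\|1_{G\setminus G_i}h\|$. Then $h-h_i\in M_{G_i}$ and $h_i\to0$.

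(ii) Let $j\in L^p$ annihilate $\{h\in M:\ |h|\le s\}$. We must show that $j$ annihilates $M_G$.

A continuous linear functional on $L^1(G,s\,d\mu)$ has the form $v\mapsto\int v\varphi s\,d\mu$ with $\varphi\in L^\infty$. If it vanishes on $V$, then $\varphi s\in M$, so it vanishes at $j$. By the Hahn–Banach theorem, there are $v_n\in V$ with $v_n\to j$ in $L^1(G,s\,d\mu)$. Passing to a subsequence and applying Egorov's theorem, we find sets $G_i\uparrow G$ on each of which the convergence is uniform. For $h\in M_{G_i}$ we get $\langle h,j\rangle=\lim_n\langle h,v_n\rangle=0$. Now apply (i). $\square$

## 3 Lagrangian Type Optimality Conditions

**Definition 3.1** *The operator $A$ is hereditarily closed if, for every $F\in\Sigma$, each function in $L^q(F)$ that is an almost everywhere limit of a sequence in $M|_F$ belongs to $M|_F$.*

This property can also be stated without the adjoint.

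**Proposition 3.1** *$A$ is hereditarily closed iff, for every $F\in\Sigma$,*

(a) *$A(L^p(F))$ is closed, and*

(b) *$\bigcup_iV_{F_i}$ is dense in $V_F$ whenever $F_i\uparrow F$.*

*Proof* By the closed range theorem, (a) holds iff $M|_F$ is norm closed. In that case $M|_F$ is the annihilator of $V_F$ in $L^q(F)$. Hereditary closedness implies (a), so we may assume (a) for all $F$.

Then (b) says that $c\in L^q(F)$ lies in $M|_F$ whenever $1_{F_i}c\in M|_{F_i}$ for all $i$ along some sequence $F_i\uparrow F$. Every such $c$ is an almost everywhere limit of elements of $M|_F$. Conversely, by Egorov's theorem and (a), every almost everywhere limit that lies in $L^q(F)$ is of this kind. $\square$

The following is our main result.

**Theorem 3.1** *The following statements are equivalent:*

(i) *$A$ is hereditarily closed;*

(ii) *for every box $X$, every $b$ satisfying (4) and every $x\in X_b$,*
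$$N_{X_b}(x)=N_X(x)+A^*(Z^*).$$

*Proof* (ii) $\Rightarrow$ (i). Let $m_n\in M$ converge almost everywhere on $F$ to $c\in L^q(F)$. Put $w:=1_F/(1+\sup_n|m_n|)$ and $X:=[-w,w]$. Then $F_X=F$ and $0\in\operatorname{qri}X$. If $y\in X$ and $Ay=0$, dominated convergence gives $\langle c,y\rangle=\lim\langle m_n,y\rangle=0$. By (ii), there is $m\in M$ with $c-m\in N_X(0)=L^q(\Omega\setminus F)$. Hence $c\in M|_F$.

(i) $\Rightarrow$ (ii). The inclusion $\supseteq$ is clear. Property (i) passes to the restriction of $A$ to $L^p(F_X)$, so we assume $F_X=\Omega$. Let $c\in N_{X_b}(x)$, and let $y^0\in X_b\cap\operatorname{qri}X$ have margin $w$. Define
$$\Lambda:=\Big\{r\in L^0:\ r\text{ satisfies (1) at }x,\quad c-r\in\overline M,\quad\int r(x-y^0)\,d\mu\le\langle c,x-y^0\rangle\Big\}.$$
By (2), the integrand is nonnegative and $\Lambda$ is bounded in $L^1(w\,d\mu)$. The set $\Lambda$ is convex, and by Fatou's lemma it is closed under almost everywhere convergence. It suffices to find $r\in\Lambda$ with $c-r\in M$.

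*Step 1: $\Lambda\neq\emptyset$.* Take the sequences of Lemma 2.2, with $z_n\to x$ and $c_n\to c$ also almost everywhere. Since $Ay^0=b$, (2) gives
$$\int w|r_n|\,d\mu\le\int r_n(z_n-y^0)\,d\mu\le\langle c_n,z_n-y^0\rangle\longrightarrow\langle c,x-y^0\rangle.\tag{6}$$
By Lemma 2.1, we may assume that the Cesàro means of $(r_n)$ converge almost everywhere to some $r\in L^0$. Then $c-r\in\overline M$.

At almost every point of $\{x<u\}$ we eventually have $z_n<u$, and so $r_n\le0$. Likewise, at almost every point of $\{x>l\}$ we eventually have $r_n\ge0$. Thus $r$ satisfies (1) at $x$.

The same observation shows that, at almost every point and for large $n$, $r_n\ne0$ implies $z_n=x$. Therefore the Cesàro means of the nonnegative functions $r_n(z_n-y^0)$ converge almost everywhere to $r(x-y^0)$. Fatou's lemma and (6) yield $r\in\Lambda$.

*Step 2: an element of minimal support.* Write $\operatorname{supp}\rho:=\{\rho\ne0\}$. Start with any $\rho_1\in\Lambda$. Given $\rho_n$, put
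$$a_n:=\inf\{\mu(\operatorname{supp}\rho):\ \rho\in\Lambda,\ \operatorname{supp}\rho\subseteq\operatorname{supp}\rho_n\},$$
and choose $\rho_{n+1}$ in this family with $\mu(\operatorname{supp}\rho_{n+1})\le a_n+1/n$. Lemma 2.1 gives $r\in\Lambda$ whose support $P$ is contained in every $\operatorname{supp}\rho_n$. If $\rho\in\Lambda$ and $\operatorname{supp}\rho\subseteq P$, then
$$\mu(\operatorname{supp}\rho)\ge a_n\ge\mu(P)-1/n\quad\text{for all }n,$$
so $\operatorname{supp}\rho=P$. We keep this $r$ for the rest of the proof.

Let $h\in M$ with $|h|\le|r|$. Since $\langle h,x-y^0\rangle=0$, both $r+h$ and $r-h$ belong to $\Lambda$. Minimality gives
$$h\in M,\ |h|\le|r|\quad\Longrightarrow\quad|h|<|r|\ \text{ on }P.\tag{7}$$

*Step 3: a category argument.* The subsets of $P$, modulo null sets, form a complete metric space under the distance $\mu(S\triangle S')$. Both $M$ and $M|_{\Omega\setminus S}$ are norm closed. By the open mapping theorem, each $S$ is therefore $k$-removable for some integer $k$.

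For fixed $k$, the $k$-removable sets form a closed family. To see this, let $S_n\to S$ with each $S_n$ $k$-removable, and let $m\in M$. Choose $m_n\in M$ equal to $m$ outside $S_n$, with $\|m_n\|\le k\|1_{\Omega\setminus S_n}m\|$. A weak cluster point $m'\in M$ satisfies $\|m'\|\le k\|1_{\Omega\setminus S}m\|$. It equals $m$ outside $S$, because
$$\int_{\Omega\setminus S}|m_n-m|\,d\mu\le\mu(S_n\setminus S)^{1/p}\|m_n-m\|\to0.$$

By Baire's theorem, there are $S_0\subseteq P$ and $k,\varepsilon>0$ such that all subsets of $P$ at distance less than $3\varepsilon$ from $S_0$ are $k$-removable. Choose $t_0>0$ with $\mu(|r|>t_0)<\varepsilon$, and put
$$G:=S_0\cup\{|r|>t_0\},\qquad G_t:=G\cap\{|r|\le t\}\quad(t\ge t_0).$$
The hypothesis of Lemma 2.3 holds for $G$ and for every $G_t$.

*Step 4: $M_G=\{0\}$.* We use an extreme point argument in the spirit of [18]. The set
$$Q:=\{h\in M:\ |h|\le1_{G_t}|r|\}$$
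is nonempty, convex and weakly compact, so it has an extreme point $h$. By (7), the function $s:=1_{G_t}(|r|-|h|)$ is positive on $G_t$. If $h'\in M$ and $|h'|\le s$, then $h\pm h'\in Q$, and so $h'=0$. Lemma 2.3(ii) gives $M_{G_t}=\{0\}$. Since $G_t\uparrow G$, Lemma 2.3(i) gives $M_G=\{0\}$.

*Step 5: conclusion.* For $t\ge t_0$, the function $c-r\in\overline M$ is $q$-integrable on $\{|r|\le t\}$. By (i), it agrees there with some $m_t\in M$. The difference $m_t-m_{t_0}$ vanishes on $\{|r|\le t_0\}$, so it belongs to $M_G=\{0\}$. Hence $c-r=m_{t_0}$ on every set $\{|r|\le t\}$. Thus $c-r\in M$, $r\in L^q$ and $r\in N_X(x)$. $\square$

**Remark 3.1** *The proof of necessity uses (ii) only at points of $\operatorname{qri}X$. Thus, if multipliers exist at all such points of all boxes, they exist at every feasible point under (4), whatever the active sets.*

We apply Theorem 3.1 to VQEP under the following assumption at the point $x$.

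(H) *Either $\operatorname{int}C(x)\ne\emptyset$ or $Y$ is finite dimensional. Moreover, $f(x,\cdot)$ extends to a continuous mapping on $U$ that is concave with respect to $C(x)$.*

**Theorem 3.2** *Let $A$ be hereditarily closed. Let $x$ solve* VQEP *or* r-weak VQEP*, and assume that* (H) *holds and that $b(x)$ satisfies (4). Then there are $\theta\in C(x)^*\setminus\{0\}$ and $\lambda\in Z^*$ such that $(x,\theta,\lambda)$ is a saddle point of $\mathcal L_x$.*

*If $A$ is not hereditarily closed, this conclusion fails for some problem with a bounded box, $b\equiv0$, $Y=\mathbb R$, $C(x)=\mathbb R_+$ and $f(x,y)=\langle c,y-x\rangle$, $c\in L^q$.*

*Proof* A solution of VQEP also solves r-weak VQEP, since $0\notin\operatorname{ri}C(x)$. Hence the convex set $f(x,K(x))-C(x)$ does not meet $\operatorname{ri}C(x)$. Separation gives $\theta\in C(x)^*\setminus\{0\}$ such that $\psi:=\langle\theta,f(x,\cdot)\rangle$ is nonpositive on $K(x)$.

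The continuous concave function $\psi$ attains its maximum over $K(x)$ at $x$. It therefore has a supergradient $c$ at $x$ with $c\in N_{K(x)}(x)$. Theorem 3.1 provides a multiplier $\lambda$ for $c$ at $x$. For $y\in X$,
$$\psi(y)\le\langle c,y-x\rangle\le\langle\lambda,Ay-b(x)\rangle,$$
which is (3). The last assertion follows from the construction in the proof of (ii) $\Rightarrow$ (i) above. $\square$

When $\operatorname{int}C(x)\neq\emptyset$, condition (3) with $\theta\ne0$ is clearly also sufficient for $x\in K(x)$ to solve weak VQEP.

**Example 3.1** *Surjectivity of $A$ is not enough, and either part of Proposition 3.1 may fail.*

(a) *Let $\Omega=[0,1]^2$ and $(Ay)(s):=\int_0^1y(s,t)\,dt\in L^p[0,1]$. On $F:=\{t<s\}$, the function $s^{-1/q}$ is $q$-integrable and is the norm limit of its truncations, which lie in $M|_F$. It does not itself lie in $M|_F$.*

(b) *Let $\Omega=[0,1]$, and let $A$ be the quotient map of $U$ by the constants. Every $A(L^p(F))$ is closed. However, $V_F=\{0\}$ whenever $\mu(F)<1$, while $V\ne\{0\}$.*

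In [1], $f(x,\cdot)$ need only be defined on $X$. This larger class of objectives leads to a stronger condition on $A$. After the choice of $\theta$ the problem is scalar, so we state the result in that form.

We use the following theorem, due to Kadec and Pełczyński [19] for $q>2$ and to Rosenthal [20] for $q<2$. *If $q\ne2$, then norm convergence and convergence in measure coincide on a closed subspace of $L^q$ iff this subspace contains no isomorphic copy of $\ell^q$.*

**Theorem 3.3** *The following statements are equivalent:*

(i) *whenever $X$ is a box with $F_X=\Omega$, $b$ satisfies (4), and $x$ maximizes an upper semicontinuous concave function $\psi:X\to\mathbb R$ over $X_b$, there is $\lambda\in Z^*$ with $\psi(y)\le\psi(x)+\langle\lambda,Ay-b\rangle$ for all $y\in X$;*

(ii) *$M=\overline M$.*

*If $p\neq2$, they are also equivalent to:*

(iii) *$A(U)$ is closed and has no quotient isomorphic to $\ell^p$.*

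*Proof* (i) $\Rightarrow$ (ii). Let $m_n\in M$ converge almost everywhere to $m\in L^0$. Take $w:=1/(1+\sup_n|m_n|)$, $X:=[-w,w]$, $b:=0$ and $\psi(y):=\int my\,d\mu$. By dominated convergence, $\psi$ is continuous on $X$ and vanishes on $X\cap V$. Statement (i) at $x=0$ gives $m=A^*\lambda$.

(ii) $\Rightarrow$ (i). Let $y^0\in X_b\cap\operatorname{qri}X$ have margin $w$. The space $M$ is closed both in $L^q$ and in $L^1(w\,d\mu)$. Hence $A(U)$ is closed and, by the open mapping theorem,
$$\|m\|\le k\int w|m|\,d\mu,\qquad\forall m\in M,\tag{8}$$
for some $k>0$. By separation, the weakly compact convex set $A([-w,w])$ contains the image of the ball of radius $1/k$. So $A(I)$ is a neighborhood of $b$ in $A(U)$, where $I:=[y^0-w,y^0+w]\subseteq X$.

The function $v(b'):=\sup_{X_{b'}}\psi$ is concave on $A(X)$ and finite at the interior point $b$. Hence it is finite on $A(X)$. The weakly compact sets $A(\{y\in I:\ \psi(y)\ge-n\})$ cover $A(I)$, so by Baire's theorem $v$ is bounded below on a nonempty open subset of $A(U)$. Therefore $v$ is continuous at $b$ and has a supergradient there. Any continuous linear extension of this supergradient to $Z$ is the required $\lambda$.

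(ii) $\Leftrightarrow$ (iii). By the open mapping theorem for complete metrizable vector spaces, (ii) holds iff $M$ is norm closed and the two topologies coincide on it. When $M$ is norm closed, it is isomorphic to the dual of the reflexive space $A(U)$. It then contains a copy of $\ell^q$ iff $A(U)$ has a quotient isomorphic to $\ell^p$. Now apply the theorem quoted above. $\square$

**Remark 3.2** *For $p\ne2$, every bounded operator from $L^p$ onto a Hilbert space satisfies (iii). For nondegenerate boxes and these objectives, (iii) is the exact replacement for the finite dimensionality of the constraint space in [2] and [1, Theorem 3.3].*

## 4 Error Bounds and Gap Functions

We now turn to quantitative statements. For $F\in\Sigma$, define the open mapping constant
$$H(F):=\inf\{k\ge0:\ d(y,V_F)\le k\|Ay\|,\ \forall y\in L^p(F)\}\in[0,+\infty].$$

**Definition 4.1** *The operator $A$ is stable on $F$ if there are $k\ge1$ and $\varepsilon\in\,]0,1]$ such that $H(F\setminus E)\le k$ whenever $\mu(E)<\varepsilon$.*

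Stability allows us to shrink a multiplier without changing the signs of its residual.

**Lemma 4.1** *Let $A$ be stable on $\Omega$ with constants $k,\varepsilon$, and put $k_1:=\max\{1,k^2\|A\|\}$. Let $z\in X$ and $r=c-A^*\lambda\in N_X(z)$, and let $t\ge0$ satisfy $\mu(|r|>t)<\varepsilon$. Then there is a multiplier $\lambda'$ for $c$ at $z$ such that*
$$\|\lambda'\|\le k_1(\|c\|+t),\qquad|c-A^*\lambda'|\ge\min\{|r|,t\}.$$

*Proof* Let $\mu(E)<\varepsilon$ and $\xi\in Z^*$. For $y\in L^p(\Omega\setminus E)$, stability gives
$$|\langle\xi,Ay\rangle|\le k\|1_{\Omega\setminus E}A^*\xi\|\,\|Ay\|.$$
By the Hahn–Banach theorem, there is $\xi'$ with $A^*\xi'=A^*\xi$ outside $E$ and $\|\xi'\|\le k\|1_{\Omega\setminus E}A^*\xi\|$. So $E$ is $k\|A\|$-removable. Taking $E=\emptyset$, we see that $M$ is norm closed and that each $m\in M$ has a preimage of norm at most $k\|m\|$.

Let $r^t:=\max\{-t,\min\{r,t\}\}$ and $a:=c-r^t$. Consider
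$$\mathcal C:=\{m\in M:\ (a-m)(\omega)\in\mathbb R_+\,(r-r^t)(\omega)\ \text{ for almost every }\omega\}.$$
This set is closed and convex, and it contains $A^*\lambda$. For $m\in\mathcal C$, the function $c-m$ is pointwise a nonnegative multiple of $r$, and $|c-m|\ge|r^t|$. In particular, $c-m\in N_X(z)$.

Let $m$ be the element of least norm in $\mathcal C$. Put
$$s:=|a-m|,\qquad G:=\{s>0\}\subseteq\{|r|>t\},\qquad j:=|m|^{q-1}\operatorname{sgn}m\in L^p.$$
If $h\in M$ and $|h|\le s$, then $m+\tau h\in\mathcal C$ for $|\tau|\le1$, so $\langle h,j\rangle=0$. All subsets of $G$ are $k\|A\|$-removable. By Lemma 2.3(ii), $j$ therefore annihilates $M_G$.

Choose $m'\in M$ with $m'=m=a$ outside $G$ and $\|m'\|\le k\|A\|\|a\|$. Then
$$\|m\|^q=\langle m,j\rangle=\langle m',j\rangle\le\|m'\|\,\|m\|^{q-1}.$$
Hence $\|m\|\le k\|A\|(\|c\|+t)$. Take for $\lambda'$ a preimage of $m$ of norm at most $k\|m\|$. $\square$

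**Theorem 4.1** *For $F\in\Sigma$, the following statements are equivalent:*

(i) *$A$ is stable on $F$;*

(ii) *for every box $X$ with carrier $F$ and every $y^0\in\operatorname{qri}X$, there are $\kappa,\eta>0$ with the following property: if $\|b-Ay^0\|<\eta$, $x\in X_b$ and $c\in N_{X_b}(x)$, then $c$ has a multiplier $\lambda$ at $x$ with*
$$\|\lambda\|\le\kappa(1+\|x-y^0\|)\|c\|;\tag{9}$$

(iii) *for every such $X$ and $y^0$, there are $\kappa,\eta>0$ such that, for all $b\in A(X)$ with $\|b-Ay^0\|<\eta$,*
$$d(y,X_b)\le\kappa(1+\|y-y^0\|)\,\|Ay-b\|,\qquad\forall y\in X;$$

(iv) *for every box $X=[-w,w]$ with carrier $F$ and $w\le1$, there is $\kappa$ such that $d(y,X\cap V)\le\kappa\|Ay\|$ for all $y\in X$.*

*Proof* We may assume that $F=\Omega$.

(i) $\Rightarrow$ (ii). Let $w$ be the margin of $y^0$, and put
$$\delta:=\inf\Big\{\int_Ew\,d\mu:\ \mu(E)\ge\varepsilon\Big\}\in\,]0,1],\qquad\eta:=\frac{\delta}{2k_1},\qquad\kappa:=\frac1\eta.\tag{10}$$

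Suppose first that $z\in X$, $\|Az-Ay^0\|<\eta$, and that $c\in L^q$ has a multiplier at $z$. By weak* compactness it has one of least norm, say $\lambda$. Put $r:=c-A^*\lambda$ and $t:=\langle r,z-y^0\rangle/\delta$. If $\mu(|r|>t)\ge\varepsilon$, then $\int w|r|\,d\mu>t\delta$, which contradicts (2). So Lemma 4.1 applies and gives
$$\|\lambda\|\le k_1(\|c\|+t)\le k_1\|c\|+\frac{k_1}{\delta}\big(\|c\|\|z-y^0\|+\eta\|\lambda\|\big).$$
Since $k_1\eta/\delta=1/2$, we obtain $\|\lambda\|\le\kappa(1+\|z-y^0\|)\|c\|$.

Now let $b,x,c$ be as in (ii). For large $n$, this estimate applies to the pairs $(z_n,c_n)$ of Lemma 2.2. A weak* cluster point of their least norm multipliers is a multiplier for $c$ at $x$, and it satisfies (9).

(ii) $\Rightarrow$ (iii). Decrease $\eta$ so that $\kappa\eta\le1/2$. Let $y\in X\setminus X_b$, and let $x$ be its nearest point in $X_b$. There is $c\in N_{X_b}(x)$ with $\|c\|=1$ and $\langle c,y-x\rangle=\|y-x\|$. With $\lambda$ as in (9),
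$$\|y-x\|\le\langle\lambda,Ay-b\rangle\le\kappa(1+\|x-y^0\|)\|Ay-b\|.$$
For $y=y^0$, this gives $d(y^0,X_b)\le1$. For general $y$, it follows that $\|x-y^0\|\le2\|y-y^0\|+1$. So (iii) holds with the constant $2\kappa$.

(iii) $\Rightarrow$ (iv). Take $y^0=0$ and $b=0$.

(iv) $\Rightarrow$ (i). Suppose that $A$ is not stable. Starting from $\eta_0:=1$ and $\varepsilon_1:=1$, we make the following choices inductively.

Given $\eta_{n-1}$ and $\varepsilon_n$, choose $E_n$ with $\mu(E_n)<\varepsilon_n$ and $y_n\in L^p(\Omega\setminus E_n)$ such that
$$d(y_n,V_{\Omega\setminus E_n})>n\|Ay_n\|.$$
By density and homogeneity, we may take $|y_n|\le\eta_{n-1}$.

As $\eta\downarrow0$, the weakly compact sets $\{v\in V:\ |v|\le1,\ |v|\le\eta\text{ on }E_n\}$ decrease to a subset of $V_{\Omega\setminus E_n}$. Hence, for some $\eta_n\in\,]0,\eta_{n-1}]$, the corresponding set $W_n$ satisfies
$$d(y_n,W_n)>n\|Ay_n\|.$$
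Choose $\varepsilon_{n+1}\le\varepsilon_n/2$ so small that this inequality remains true for $1_{\Omega\setminus E}\,y_n$ whenever $\mu(E)\le2\varepsilon_{n+1}$.

Almost every $\omega$ belongs to only finitely many $E_n$. Let $n(\omega)$ be the last such index, or $0$ if there is none. Put $w(\omega):=\eta_{n(\omega)}$ and $X:=[-w,w]$. Then $0<w\le1$, and $X\cap V\subseteq W_n$ for all $n$.

Let $y_n'$ be obtained from $y_n$ by setting it equal to zero on $\bigcup_{i>n}E_i$. It vanishes on $\bigcup_{i\ge n}E_i$, and elsewhere $w\ge\eta_{n-1}$. Thus $y_n'\in X$, and $d(y'_n,X\cap V)>n\|Ay_n'\|$ for every $n$. This contradicts (iv). $\square$

Stability also gives a theorem of the alternative, with no interior point in the image space.

**Theorem 4.2** *Let $A$ be stable on the carrier of the box $X$, and let $x\in X$. Exactly one of the following holds:*

(a) *$Ax\in A(\operatorname{qri}X)$;*

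(b) *there is $\lambda\in Z^*$ such that $-A^*\lambda\in N_X(x)$ and $1_{F_X}A^*\lambda\neq0$.*

*Consequently, (4) and (5) are equivalent.*

*Proof* Assume $F_X=\Omega$ and put $b:=Ax$. Note that $N_{A(X)}(b)=\{\lambda:\ A^*\lambda\in N_X(y)\}$ for every $y\in X_b$. Hence (a) excludes (b). Since $N_X(x)$ is pointed, (b) holds exactly when (5) fails. It remains to prove (b) when (a) fails.

In that case there is a set $E$ of positive measure on which either all $y\in X_b$ equal $l$, or all equal $u$. Otherwise, exhaustion would give a sequence $y_i\in X_b$ with
$$\textstyle\bigcup_i\{y_i>l\}=\bigcup_i\{y_i<u\}=\Omega,$$
and a norm convergent convex combination of the $y_i$ with positive weights would lie in $X_b\cap\operatorname{qri}X$. Put $c:=1_E$ in the first case and $c:=-1_E$ in the second. Then
$$c\in N_{X_b}(x),\qquad-c\in N_X(x),\qquad c\notin N_X(x).$$

Take $z_n,c_n,r_n$ from Lemma 2.2, and let $t_n:=\inf\{t\ge0:\ \mu(|r_n|>t)<\varepsilon\}$. Then $\mu(|r_n|\ge t_n)\ge\varepsilon$. Fix any $y^0\in\operatorname{qri}X$, and let $\delta$ be as in (10). Lemma 4.1 with $t=t_n+1$, together with (2), gives multipliers $\lambda_n'$ for $c_n$ at $z_n$ such that
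$$\|\lambda_n'\|\le k_1(\|c_n\|+t_n+1),\qquad\langle c_n-A^*\lambda_n',z_n-y^0\rangle\ge\delta t_n.$$

If $(t_n)$ has a bounded subsequence, we obtain in the limit a $\lambda$ with $c-A^*\lambda\in N_X(x)$. Adding $-c$ gives $-A^*\lambda\in N_X(x)$. Also $A^*\lambda\neq0$, because $c\notin N_X(x)$.

If $t_n\to\infty$, let $\lambda$ be a weak* cluster point of $(\lambda'_n/t_n)$. Then $-A^*\lambda\in N_X(x)$ and $\langle-A^*\lambda,x-y^0\rangle\ge\delta$. In both cases (b) holds. $\square$

We can now treat the ordering cone $L^p_+$, which is the motivating example for q-weak VQEP in [1].

**Corollary 4.1** *Let $Y=L^p(\Omega')$ for a probability space $\Omega'$, and let $x\in K(x)$. Suppose that $C(x)=L^p_+$ and $f(x,y)=B(x)(y-x)$, where $B(x):U\to Y$ is bounded and linear. Assume that $b(x)$ satisfies (5) and that the operator*
$$\widehat A(y,s):=(s-B(x)y,\,Ay),$$
*defined on $L^p$ of the disjoint union of $\Omega$ and $\Omega'$, is stable on $F_X\cup\Omega'$. Then $x$ solves* q-weak VQEP *iff $\mathcal L_x$ has a saddle point $(x,\theta,\lambda)$ with $\theta\in L^q_+\setminus\{0\}$.*

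*Proof* Sufficiency follows from (3), since such a $\theta$ is positive on $\operatorname{qi}L^p_+$.

If $x$ is a solution, then $\widehat A(x,0)\notin\widehat A(\operatorname{qri}(X\times L^p_+))$. Theorem 4.2 gives $\theta\ge0$ and $\lambda$ with
$$B(x)^*\theta-A^*\lambda\in N_X(x),$$
where $\theta$ and $1_{F_X}(B(x)^*\theta-A^*\lambda)$ are not both zero. This inclusion is (3). If $\theta=0$, then $-\lambda\in N_{A(X)}(b(x))$ and $\lambda\notin N_{A(X)}(b(x))$, which contradicts (5). $\square$

The gap function in [1] is defined through a weak* compact base of the multiplier cone, and the cone $C(x)^*\times Z^*$ has no base when $Z\neq\{0\}$. Estimate (9) provides a weak* compact set to use instead. Let $\mathcal X:=\{x\in X:\ x\in K(x)\}$.

**Corollary 4.2** *Let $A$ be stable on $F_X$. For each $x\in\mathcal X$, assume* (H)*, let $b(x)$ satisfy (5), and let $e(x)\in\operatorname{int}C(x)$. Put $\Theta(x):=\{\theta\in C(x)^*:\ \langle\theta,e(x)\rangle=1\}$, and suppose that $\langle\theta,f(x,\cdot)\rangle$ is $L(x)$-Lipschitz on $U$ for all $\theta\in\Theta(x)$.*

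*Choose $y^0(x)\in K(x)\cap\operatorname{qri}X$, let $\kappa(x)$ be the corresponding constant in (9), and set $R(x):=\kappa(x)(1+\|x-y^0(x)\|)L(x)$. Then*
$$\phi(x):=\min_{\theta\in\Theta(x),\ \|\lambda\|\le R(x)}\ \sup_{y\in X}\,[-\mathcal L_x(y,\theta,\lambda)]$$
*is nonnegative on $\mathcal X$ and vanishes exactly at the solutions of* weak VQEP.

*Proof* The point $y^0(x)$ exists by Theorem 4.2. The minimum is attained by weak* compactness and lower semicontinuity. Taking $y=x$ gives $\phi(x)\ge0$. If $\phi(x)=0$, then (3) holds with $\theta\neq0$, so $x$ is a solution.

Conversely, let $x$ be a solution. Repeat the proof of Theorem 3.2, normalizing $\theta$ in $\Theta(x)$ and using Theorem 4.1(ii) to obtain $\lambda$. Since $\|c\|\le L(x)$, we have $\|\lambda\|\le R(x)$, and so $\phi(x)=0$. $\square$

We end with some ways of checking stability.

**Proposition 4.1** *The following assertions hold.*

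(i) *If $M|_F$ is closed in $L^0$, then $A$ is stable on $F$.*

(ii) *If $\Omega=T\times\{1,\dots,d\}$ carries a product measure and $(Ay)(t)=A_0y(t)\in L^p(T;\mathbb R^m)$ for a fixed matrix $A_0$, then $A$ is stable on every set.*

(iii) *If $A$ is stable on $F$ and $a\in L^q$, then $y\mapsto(Ay,\langle a,y\rangle)$ is stable on $F$.*

*Proof* (i) Assume $F=\Omega$. By (8) with $w=1$ and Hölder's inequality, $\|m\|\le2k\|1_{\Omega\setminus E}m\|$ on $M$ whenever $k\mu(E)^{1/p}\le1/2$. By separation, the image of the unit ball of $U$ lies in the image of the ball of radius $2k$ in $L^p(\Omega\setminus E)$. Hence $H(\Omega\setminus E)\le2kH(\Omega)<\infty$.

(ii) At each $t$, use a generalized inverse of the column submatrix of $A_0$ selected by $F$. There are finitely many such submatrices, so $\sup_FH(F)<\infty$.

(iii) Assume $F=\Omega$. If $a$ annihilates $V$, the kernels do not change and the claim is clear. Otherwise take $v\in V$ with $\langle a,v\rangle=1$. For $\mu(E)$ small,
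$$d(1_{\Omega\setminus E}v,V_{\Omega\setminus E})\le k\|A\|\|1_Ev\|,$$
so there are uniformly bounded $v_E\in V_{\Omega\setminus E}$ with $\langle a,v_E\rangle=1$. Given $y\in L^p(\Omega\setminus E)$, choose $v'\in V_{\Omega\setminus E}$ with $\|y-v'\|\le k\|Ay\|$. Then $v'-\langle a,v'\rangle v_E$ lies in the new kernel and vanishes on $E$. Its distance from $y$ is at most a fixed multiple of $\|Ay\|+|\langle a,y\rangle|$. $\square$

By Theorems 4.1 and 3.1, an operator that is stable on every set is hereditarily closed. Finite rank operators have this property by Proposition 4.1(i). The next two examples have infinite dimensional range.

**Example 4.1** *Consider a time dependent traffic network as in [5]. The path flows $y\in L^p([0,1];\mathbb R^d)$ are subject to capacities $l\le y\le u$ and to elastic demands $A_0y(t)=b(x)(t)$. Add finitely many linear integral constraints, such as budgets, which couple different times.*

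*By Proposition 4.1(ii) and (iii), the constraint operator is stable on every set. So Theorems 3.2, 4.1 and 4.2 apply, and Assumption S need not be checked. Corollary 4.1 applies to criteria of the form $f(x,y)(t)=B_0(x)(y(t)-x(t))$, where $B_0(x)$ is a matrix.*

**Example 4.2** *Let $(\sigma_n)$ be the Rademacher functions on $[0,1]$, and let $Ay:=(\langle\sigma_n,y\rangle)_{n\ge1}\in\ell^2$. By Khintchine's inequality, $A$ is bounded.*

*If $\mu(F)>0$, there is $N$ such that $\int_F|\sum_{n>N}a_n\sigma_n|^2\,d\mu\ge\frac12\mu(F)\sum_{n>N}a_n^2$ for all $a\in\ell^2$ [21, Chapter V, §8]. By the inequalities of Khintchine and Paley–Zygmund, convergence in measure on $F$ of these sums is then equivalent to convergence of their coefficients in $\ell^2$. Adding a finite dimensional space preserves closedness, so $M|_F$ is closed in $L^0$. Thus $A$ is stable on every set.*

## 5 Conclusions

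For affine and box constraints in $L^p$, $1<p<\infty$, we have characterized the operators for which the generalized Slater condition (4) guarantees Lagrange multipliers, and those for which it guarantees an error bound for the feasible set. This answers, for that class of constraints, the question of saddle points with infinite dimensional image raised in [1]. Under stability we have also obtained a gap function and, for linear criteria, a saddle point theorem for the ordering cone $L^p_+$.

We do not know whether every hereditarily closed operator is stable on every set. A positive answer would mean that the existence of multipliers for all boxes already forces the error bound. Nonlinear constraints and the exponents $p=1,\infty$ are not covered by our arguments.
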